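\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,bm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ppn}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\sG}{\mathscr G}
\newcommand{\cF}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\be}{\bm e}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title[Crossmatch Statistics Under Arbitrary Alternatives]{A Sharp Conditional Berry--Esseen Theorem for Multisample Crossmatch Statistics Under Arbitrary Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
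Agarwal, Mukherjee, Bhattacharya and Zhang obtained a central limit theorem for the cross-counts of the minimum matching of $K$ pooled samples, drawn from a fixed number of fixed densities on $\R^d$. We prove a finite-sample bound that holds for every alternative on every sample space. Given the pooled sample, any combination of the cross-counts with coefficients in $[-1,1]$ is within Kolmogorov distance $110K/\sigma$ of a normal law, where $\sigma$ is its conditional standard deviation. The order $K/\sigma$ is optimal. When $\sigma^2$ is of the order of the total sample size $N$, the bound gives normality for $K=o(\sqrt N)$, and we show that normality can fail for typical data when $K=\sqrt N$. As a consequence, we extend the earlier theorem, with its original centering and covariance, to arbitrary distributions on separable metric spaces, and we give a version for a growing number of groups. The proof splits the difference between two labelings of the pooled sample into cycles of length at most $K$ that can be reversed independently.
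\end{abstract}
\maketitle

\section{Introduction}

Suppose that independent samples of sizes $N_1,\ldots,N_K$ are drawn from distributions $F_1,\ldots,F_K$, and that we wish to test
\[
H_0: F_1=\cdots=F_K\quad\text{versus}\quad H_1:\text{at least two of the distributions differ}.
\]
Graph-based tests, which go back to Friedman and Rafsky \cite{fr}, join nearby points of the pooled sample and count the edges that run between different samples. Rosenbaum \cite{rosen} observed that for $K=2$ the count is exactly distribution-free under $H_0$ if the graph is a minimum non-bipartite matching. Arias-Castro and Pelletier \cite{acp} proved that this crossmatch test is consistent. For general $K$, Petrie \cite{petrie} used the total number of cross edges, called the MCM statistic. Agarwal, Mukherjee, Bhattacharya and Zhang \cite{ambz} introduced the MMCM statistic, a quadratic form in the vector $\vec{\bm A}_N$ of all $\binom K2$ cross-counts.

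The power of these tests depends on the law of $\vec{\bm A}_N$ under $H_1$. The theorem of \cite[Section 4]{ambz} states that
\begin{equation}\label{eq:old}
N^{-1/2}(\vec{\bm A}_N-\vec{\bm\mu}_N)\xrightarrow{D}\mathcal N(0,\bm\Gamma),\qquad N=N_1+\cdots+N_K,
\end{equation}
where $\vec{\bm\mu}_N$ is an explicit function of the pooled sample and $\bm\Gamma$ is an explicit matrix. It assumes that $K$ is fixed, that the $F_s$ are fixed and have densities on $\R^d$, and that the ratios $N_s/N$ have positive limits. There is no error bound. Also, the law in \eqref{eq:old} is averaged over the pooled sample, so it does not describe the counts given that sample.

Related results under alternatives concern stabilizing graphs, such as nearest-neighbor graphs. Bhattacharya \cite{bbb} proved conditional and unconditional limit theorems for two samples, Huang and Sen \cite{hs} treated a fixed number of samples, and Kanekar \cite{kanekar} allowed the number of neighbors to grow. These analyses use Poisson sample sizes, which make the labels independent given the pooled sample. The same is true of the recent work of Athreya et al.\ \cite{athreya} on the null distribution for unions of matchings. With fixed sample sizes, the labels are conditioned on their $K$ totals. The classical approach to such conditioning is Fourier inversion \cite{holst}, which is suited to a fixed number of totals with a non-degenerate covariance.

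In this paper we handle the conditioning exactly, with no assumption on the $F_s$ or the $N_s$. Theorem \ref{thm:main} bounds all conditional cumulants of a weighted cross-count by multiples of its conditional variance $\sigma^2$, and gives a Berry--Esseen bound of $110K/\sigma$. Corollary \ref{cor:multi} is the multivariate version needed for the MMCM test, and Proposition \ref{ppn:var} bounds the variance of the MCM statistic from below. Theorem \ref{thm:sharp} shows that both the order $K/\sigma$ and the resulting range $K=o(\sqrt N)$ are sharp. In Section \ref{sec:explicit} we deduce a version of \eqref{eq:old} for triangular arrays with growing $K$. For fixed $K$, this gives \eqref{eq:old} for all Borel distributions on a separable metric space.

The proof draws on several earlier ideas. Exchanging two independent matchings along the cycles of their union is a standard device in dimer models. To make the cycles short we use the heaps of cycles of Cartier and Foata \cite{cf} and Viennot \cite{viennot}, in the cycle-popping form of Wilson \cite{wilson}. This expresses the squared modulus of the moment generating function as a mixture of weakly coupled Ising partition functions, which we control by an induction of the kind described in \cite{barvinok}. Michelen and Sahasrabudhe \cite{ms} showed how to derive normality from a zero-free region, using the decay of the modulus away from the real axis. A zero-free disc alone costs a factor $\log N$ in their bound. Our representation gives exact monotonicity of the modulus, so the coefficient inequality for typically real functions \cite{rogo} applies and no logarithm appears. Zero-free sectors for linear weights under a bounded number of partition constraints were obtained in \cite{aasv}. Here we need weights on pairs of labels, and the exact dependence on the number of constraints.

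\section{Conditional distribution of the cross-counts}\label{sec:cond}

Let $F_1,\ldots,F_K$ be probability measures on a measurable space, where $K\ge2$. Let $N_s\ge1$, and assume that $N$ is even. List the observations in uniformly random order as $Z=(Z_1,\ldots,Z_N)$, and let $L_i\in[K]=\{1,\ldots,K\}$ be the sample from which $Z_i$ came. We write $\P_Z$, $\E_Z$, $\Var_Z$ and $\Cov_Z$ for conditioning on the pooled sample $Z$. Conditional statements hold almost surely. Put
\[
p_s=\frac{N_s}N,\qquad \phi=\sum_sp_sF_s,\qquad \pi_s=p_s\frac{\mathrm dF_s}{\mathrm d\phi},\qquad \pi=(\pi_1,\ldots,\pi_K)^\top,\qquad u_i=\pi(Z_i).
\]
By Bayes' formula,
\begin{equation}\label{eq:post}
\P_Z(L=l)=e^{\Lambda}\prod_{i=1}^Nu_i(l_i)\cdot\bm1\{\text{each label $s$ occurs $N_s$ times in $l$}\},
\end{equation}
where $e^{-\Lambda}$ is the probability that independent labels with laws $u_i$ have these totals. The density of $Z$ with respect to $\phi^{\otimes N}$ is $e^{-\Lambda}/\rho$, where $\rho=\binom{N}{N_1,\ldots,N_K}\prod_sp_s^{N_s}$. Since $\rho$ is the largest of at most $(N+1)^K$ multinomial probabilities,
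\begin{equation}\label{eq:Lambda}
\Lambda\ge0,\qquad \E\Lambda\le\log\E e^\Lambda\le K\log(N+1).
\end{equation}

Let $\sG$ be a perfect matching of $[N]$ that is a measurable function of $Z$. On a metric space, the \emph{minimum matching} minimizes the sum of the distances between matched observations, with ties broken using $Z$ alone. For $s<t$, the \emph{cross-count} $a_{st}$ is the number of edges of $\sG$ with labels $\{s,t\}$. Thus $\vec{\bm A}_N=(a_{st})_{s<t}$, and the MCM statistic is $R=\sum_{s<t}a_{st}$.

\begin{defn}
The \emph{overlap graph} has vertex set $[K]$, and joins $s\ne t$ if $F_s$ and $F_t$ are not mutually singular. Let $M$ be its number of edges. Let $\ell$ be the length of its longest cycle, with $\ell=2$ if it has none. In particular, $\ell\le K$.

A \emph{pair statistic} is a sum $T=\sum_{i<j}w_{ij}(L_i,L_j)$, where the functions $w_{ij}:[K]^2\to\R$ may depend on $Z$. Its \emph{weighted degree} is $b=\max_i\sum_{j\ne i}\|w_{ij}\|_\infty$, with the convention $\|w_{ji}\|_\infty=\|w_{ij}\|_\infty$.
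\end{defn}

Every combination of cross-counts with coefficients in $[-1,1]$ is a pair statistic with $b\le1$.

\subsection{Finite-Sample Normal Approximation}
The following is our main result. Its proof is given in Appendix \ref{sec:pfmain}.

\begin{thm}\label{thm:main}
Let $T$ be a pair statistic with weighted degree $b$, and let $\sigma^2=\Var_Z(T)$. The cumulants of $T$ given $Z$ satisfy
\begin{equation}\label{eq:cum}
|\kappa_m|\le m!\,(6b\ell)^{m-2}\sigma^2,\qquad m\ge3.
\end{equation}
If $\sigma>0$ and $\Phi$ is the standard normal distribution function, then
\begin{equation}\label{eq:BE}
\sup_{x\in\R}\left|\P_Z\left(\frac{T-\E_ZT}{\sigma}\le x\right)-\Phi(x)\right|\le\frac{110\,b\ell}{\sigma}\le\frac{110\,bK}{\sigma}.
\end{equation}
\end{thm}

\begin{remark}(Other graphs)
The number of cross edges in any graph built from $Z$ is a pair statistic, and $b$ is the maximum degree. Hence the theorem also covers the multisample Friedman--Rafsky and nearest-neighbor statistics with fixed sample sizes.
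\end{remark}

The MMCM test accepts when $\vec{\bm A}_N$ lies in an ellipsoid, so the next bound applies to its conditional power. Write $\Phi_k$ for the standard normal law on $\R^k$.

\begin{cor}\label{cor:multi}
Let $A$ be a vector of $k$ distinct cross-counts, and suppose that $\Sigma=\Cov_Z(A)$ has smallest eigenvalue $\lambda>0$. For every convex Borel set $D\subset\R^k$,
\[
\left|\P_Z\left(\Sigma^{-1/2}(A-\E_ZA)\in D\right)-\Phi_k(D)\right|\le\frac{C_k\,\ell}{\sqrt\lambda},
\]
where $C_k$ depends only on $k$.
\end{cor}

\subsection{The Conditional Variance}
The variance of $R$ is large when many matched pairs have uncertain labels at both ends. We measure this by
\[
\Omega=\sum_{\{i,j\}\in\sG}\ \sum_{s\ne t}u_i(s)u_i(t)u_j(s)u_j(t).
\]

\begin{ppn}\label{ppn:var}
We have $\Var_Z(R)\ge\frac16\big(\Omega-2\Lambda-\binom K2\big)$.
\end{ppn}

Suppose that $K=o(\sqrt N)$ and that $\Omega\ge cN$ with probability tending to one, for some $c>0$. By \eqref{eq:Lambda} and \eqref{eq:BE}, the conditional law of $R$ is then within $O_P(K/\sqrt N)$ of a normal law. The distributions and the sample space may change with $N$.

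\subsection{Sharpness}
Let $\delta(Z)$ be the infimum of the Kolmogorov distances between the conditional law of $R$ and all normal laws. Both parts of the next theorem use densities on $\R$ and the minimum matching.

\begin{thm}\label{thm:sharp}
\emph{(a)} For every $K\ge2$ and $v_0>0$ there are densities and sample sizes such that, with positive probability, $\sigma=\Var_Z(R)^{1/2}$ satisfies $\sigma\ge v_0K$ and
\[
\delta(Z)\ge \frac K{16\sigma}.
\]
\emph{(b)} There are a constant $c>0$ and, for each even $K\ge4$, densities such that the following holds. If $N_1=\cdots=N_K=K$, so that $K=\sqrt N$, then as $K\to\infty$,
\[
\Omega/N\xrightarrow{P}4/81\qquad\text{and}\qquad\P(\delta(Z)\ge c)\to1 .
\]
\end{thm}

In part (b), no choice of centering and scaling gives conditional normality. The proofs of the last three results are also in Appendix \ref{app:A}.

\section{Distribution under the alternative with explicit centering}\label{sec:explicit}

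We now return to the centering in \eqref{eq:old}. For a symmetric $K\times K$ matrix $w$ with entries in $[-1,1]$, put
\[
T_w=\sum_{\{i,j\}\in\sG}w(L_i,L_j),\qquad \mu_w=\sum_{\{i,j\}\in\sG}u_i^\top wu_j,\qquad \Delta=\sum_{\{i,j\}\in\sG}\|u_i-u_j\|_1^2 .
\]
If $w$ has zero diagonal and upper triangle $\vec w$, then $T_w=\vec w^\top\vec{\bm A}_N$, and the identity $\mu_w=\vec w^\top\vec{\bm\mu}_N$ defines the centering of \cite{ambz}. Note that $\mu_w$ is the mean for independent labels, and is in general different from $\E_ZT_w$.

Let $\be_1,\ldots,\be_K$ be the standard basis of $\R^K$. For probability vectors $u,v$ and independent labels $S\sim u$, $S'\sim v$, let
\[
q(u,v)=\E\big[\{(\be_S-u)^\top w(\be_{S'}-v)\}^2\big].
\]
Define
\begin{equation}\label{eq:gamma}
\tau^2=\frac12\int q(\pi,\pi)\,\mathrm d\phi,\qquad
\gamma^2=\tau^2+\sum_sp_s\Var_{X\sim F_s}\big\{(\be_s-\pi(X))^\top w\pi(X)\big\}.
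\end{equation}

\begin{thm}\label{thm:explicit}
Let $K$, the sample space, the distributions, the sample sizes, the matching rule and $w$ all depend on $N$. Suppose that
\begin{equation}\label{eq:cond}
K+M=o(\sqrt N)\qquad\text{and}\qquad (M+1)\Delta=o_P(N).
\end{equation}
Then, for every $t\in\R$,
\[
\E e^{\ii t(T_w-\mu_w)/\sqrt N}-e^{-\gamma^2t^2/2}\to0 .
\]
The first condition cannot be weakened to $K+M=O(\sqrt N)$, even when $\Delta=0$.
\end{thm}

For fixed distributions and the minimum matching, \eqref{eq:cond} always holds. This gives the following corollary. Both results are proved in Appendix \ref{app:B}.

\begin{cor}\label{cor:metric}
Let $F_1,\ldots,F_K$ be fixed Borel probability measures on a separable metric space. Suppose that the ratios $N_s/N$ have positive limits, and let $\sG$ be the minimum matching.

\emph{(a)} The convergence \eqref{eq:old} holds, with $\bm\Gamma$ determined by $\vec w^\top\bm\Gamma\vec w=\lim\gamma^2$. For densities on $\R^d$ this is the matrix of \cite{ambz}.

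\emph{(b)} Suppose that no two of the $F_s$ are mutually singular. Then, for some $c>0$, the smallest eigenvalue of $\Cov_Z(\vec{\bm A}_N)$ exceeds $cN$ with probability tending to one. On this event, the bound of Corollary \ref{cor:multi} for $\vec{\bm A}_N$ is $O(N^{-1/2})$.
\end{cor}

\begin{remark}
The argument for \eqref{eq:old} in the 2019 preprint \cite{ambz} ends by conditioning a joint weak limit on exact values of the label totals. That step calls for a local limit theorem. Our proof does not use the step, or any result of \cite{ambz}.
\end{remark}

\section{Discussion}

Given the pooled sample, the cross-counts of a matching are close to normal as soon as their standard deviation is large compared with the number of groups. The dimension, the smoothness of the distributions and the balance of the design affect the bound only through this standard deviation. The examples in Theorem \ref{thm:sharp} show where $K$ enters: the label totals can force $K$ labels to change together around a cycle of overlapping groups.

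Three limitations should be noted. As in \eqref{eq:old}, our centerings depend on the pooled sample. The constant in Corollary \ref{cor:multi} depends on the number of counts, so the corollary does not settle the MMCM test for growing $K$. Finally, when all pairs of groups overlap, Theorem \ref{thm:explicit} requires $K=o(N^{1/4})$, and we do not know whether this range is optimal for the explicit centering. Theorem \ref{thm:main} has no such restriction.

\appendix

\section{Proofs from Section \ref{sec:cond}}\label{app:A}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}
Fix $Z$, and let $L,L'$ be independent draws from \eqref{eq:post}. Let $\mathcal S=(\{L_i,L_i'\})_{i\le N}$ be the list of unordered pairs. Regard each $i$ with $L_i\ne L_i'$ as an arc from $L_i$ to $L_i'$. Then $\mathcal S$ specifies an undirected multigraph on $[K]$, whose edges join neighbors in the overlap graph, and $(L,L')$ specifies an orientation of it.

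The weight $\prod_iu_i(L_i)u_i(L_i')$ depends only on $\mathcal S$. Given $\mathcal S$, an orientation yields two labelings with the correct totals exactly when it is \emph{balanced}, meaning that in-degree equals out-degree at every vertex. Hence
\begin{equation}\label{eq:uniform}
\text{given $\mathcal S$, the orientation is uniform among the balanced orientations.}
\end{equation}
We need two lemmas, which are proved in Appendix \ref{app:C}. A cycle is \emph{simple} if it visits no vertex twice. Two parallel edges count as a simple cycle.

\begin{lem}\label{lem:switch}
Using additional randomness, the arcs can be partitioned into a family $\mathcal C$ of directed simple cycles with the following property. Given $\mathcal S$ and the partition, the directions of the cycles are independent and uniform.
\end{lem}

\begin{lem}\label{lem:ising}
Let $J$ be a real symmetric $n\times n$ matrix with zero diagonal, and put
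\[
\Xi(g)=\sum_{\xi\in\{\pm1\}^n}\exp\Big(\sum_{a<c}J_{ac}\xi_a\xi_c+\sum_ag_a\xi_a\Big),\qquad g\in\mathbb C^n.
\]
If $|g_a|+\sum_c|J_{ac}|\le1/3$ for every $a$, then $\Xi(g)\ne0$ and, for every $a$,
\[
|\partial_a\log\Xi(g)|\le1,\qquad\sum_c\big|\partial_a\partial_c\log\Xi(g)-\bm1\{a=c\}\big|\le1 .
\]
\end{lem}

Assume $b>0$, since otherwise there is nothing to prove, and set $r=1/(6b\ell)$.

\smallskip\noindent\emph{Step 1: the modulus of the generating function.}
Condition on $\mathcal S$ and the partition, and encode the directions by independent uniform signs $(\xi_C)_{C\in\mathcal C}$. Each cycle has at most $\ell$ arcs. If $i\in C$, then $L_i$ is a function of $\xi_C$, and $L_i'$ is the same function of $-\xi_C$. All other labels are fixed. Therefore
\begin{align*}
T(L)&=t_0+\sum_C\alpha_C\xi_C+\sum_{C<D}\beta_{CD}\xi_C\xi_D,\\
T(L')&=t_0-\sum_C\alpha_C\xi_C+\sum_{C<D}\beta_{CD}\xi_C\xi_D,
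\end{align*}
with real coefficients that depend only on the conditioning. Take $\beta$ symmetric with zero diagonal.

A term $w_{ij}(L_i,L_j)$ depends on $\xi_C$ only if $i$ or $j$ lies in $C$. Its part that is odd in $\xi_C$ has the form $\xi_C(a+a'\xi_D)$, where $D\ne C$ and $a'=0$ unless a second cycle is involved. This odd part is bounded by $\|w_{ij}\|_\infty$, so $|a|+|a'|\le\|w_{ij}\|_\infty$. Summing over the terms gives
\begin{equation}\label{eq:row}
|\alpha_C|+\sum_D|\beta_{CD}|\le b|C|\le b\ell .
\end{equation}

For $z=x+\ii y$, independence of $L$ and $L'$ gives
\begin{equation}\label{eq:mix}
|\E_Ze^{zT}|^2=\E_Ze^{zT(L)+\bar zT(L')}=\E_Z\big[2^{-|\mathcal C|}e^{2xt_0}\,\Xi(2\ii y\alpha)\big],
\end{equation}
where $\Xi$ has couplings $J=2x\beta$. By \eqref{eq:row}, Lemma \ref{lem:ising} applies when $|x|,|y|\le r$.

Fix such an $x$, and let $f(y)=\Xi(2\ii y\alpha)$. The symmetry $\xi\mapsto-\xi$ shows that $f$ is real and even. It is positive at $0$ and has no zero in $[-r,r]$, so it is positive on this interval. Let $H$ be the Hessian of $\log\Xi$ at $2\ii y\alpha$. The symmetric matrix $H-I$ has absolute row sums at most $1$, so $|\alpha^\top(H-I)\alpha|\le|\alpha|^2$. Thus the real number $(\log f)''(y)=-4\alpha^\top H\alpha$ is non-positive, and $f$ is non-increasing on $[0,r]$. By \eqref{eq:mix}, $|\E_Ze^{(x+\ii y)T}|$ is positive, even in $y$, and non-increasing in $y\in[0,r]$.

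\smallskip\noindent\emph{Step 2: the cumulants.}
By Step 1, $\psi(z)=\log\E_Ze^{zT}$ is analytic in $|z|<r$, and
\[
\operatorname{Im}\psi'(z)=-\partial_y\operatorname{Re}\psi(z)\ge0\qquad\text{for }y\ge0 .
\]
The series $\psi'(z)=\sum_{n\ge0}\kappa_{n+1}z^n/n!$ has real coefficients. Hence, for $0<a<r$ and $n\ge1$,
\[
\frac{\kappa_{n+1}a^n}{n!}=\frac2\pi\int_0^\pi\operatorname{Im}\psi'(ae^{\ii\theta})\sin(n\theta)\,\mathrm d\theta .
\]
Since $|\sin n\theta|\le n\sin\theta$ on $[0,\pi]$, the right side has absolute value at most $n\kappa_2a$. Letting $a\uparrow r$ gives $|\kappa_{n+1}|\le n\cdot n!\,r^{1-n}\sigma^2$, which implies \eqref{eq:cum}.

\smallskip\noindent\emph{Step 3: the Kolmogorov distance.}
This step is the usual passage from cumulants to distribution functions \cite{djs}. Put $\epsilon=6b\ell/\sigma$, and let $\varphi$ be the conditional characteristic function of $(T-\E_ZT)/\sigma$. For $|t|\le a:=1/(5\epsilon)$,
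\[
|\log\varphi(t)+t^2/2|\le\sum_{m\ge3}\epsilon^{m-2}|t|^m\le\tfrac54\epsilon|t|^3\le t^2/4 .
\]
Thus $|\varphi(t)-e^{-t^2/2}|\le\frac54\epsilon|t|^3e^{-t^2/4}$. Esseen's inequality \cite[Section XVI.3]{feller} bounds the Kolmogorov distance by
\[
\frac1\pi\int_{-a}^a\frac{|\varphi(t)-e^{-t^2/2}|}{|t|}\,\mathrm dt+\frac{24}{\pi\sqrt{2\pi}\,a}\le\Big(\frac5{\sqrt\pi}+\frac{120}{\pi\sqrt{2\pi}}\Big)\epsilon\le\frac{110\,b\ell}\sigma .
\]
This proves \eqref{eq:BE}.\qed

\subsection{Proof of Corollary \ref{cor:multi}}
Put $Y=\Sigma^{-1/2}(A-\E_ZA)$, $\epsilon=6\ell/\sqrt\lambda$ and $c=2^{-10}$. We may assume $\epsilon\le c$. For a real unit vector $v$, the variable $v^\top Y$ has variance $1$. Up to an additive constant, it is a pair statistic with $b\le\lambda^{-1/2}$. Its $m$th cumulant is therefore at most $m!\,\epsilon^{m-2}$ in absolute value.

By polarization, the symmetric $m$-linear cumulant form of $Y$ has norm at most $e^mm!\,\epsilon^{m-2}$. Its value at $(z,\ldots,z)$, for $z\in\mathbb C^k$, is then at most $m!\,\epsilon^{m-2}(4|z|)^m$ in absolute value. Summing the series shows that the characteristic function $\varphi$ of $Y$, which is entire, satisfies
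\[
\varphi(z)=\exp\big(-z^\top z/2+\zeta(z)\big),\qquad|\zeta(z)|\le128\,\epsilon|z|^3\le|z|^2/4,\qquad|z|\le2c/\epsilon .
\]
Apply Cauchy's estimates in the complex unit ball around a real point $t$ with $|t|\le c/\epsilon$. They show that all derivatives of $\varphi(t)-e^{-|t|^2/2}$ of order at most $k+1$ are bounded by $C_k\epsilon e^{-|t|^2/8}$.

Fix a probability measure whose characteristic function is smooth and supported in $\{|t|\le c\}$, and let $\nu$ be its dilation by $\epsilon$. Let $P$ be the conditional law of $Y$. The $L^1$ norm of a function on $\R^k$ is at most $C_k$ times the sum of the $L^1$ norms of the derivatives of its Fourier transform of order at most $k+1$. Hence the total variation norm of $(P-\Phi_k)*\nu$ is at most $C_k\epsilon$.

The smoothing inequality for convex sets \cite[Corollaries 3.2 and 11.5]{br} states that if $\nu\{|x|<h\}\ge3/4$, then
\[
\sup_{D\text{ convex}}|P(D)-\Phi_k(D)|\le2\|(P-\Phi_k)*\nu\|+C_kh .
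\]
We can take $h=C_k\epsilon$, which completes the proof.\qed

\subsection{Proof of Proposition \ref{ppn:var}}
Use $L$, $L'$ and $\mathcal S$ from Appendix \ref{sec:pfmain}. Say that $\{i,j\}\in\sG$ has \emph{type} $\{s,t\}$, where $s\ne t$, if $\{L_i,L_i'\}=\{L_j,L_j'\}=\{s,t\}$. Let $W$ be the number of edges that have a type. By a rule depending only on $\mathcal S$, group the edges of each type in twos. This gives at least $\frac12\big(W-\binom K2\big)$ disjoint quadruples of observations. Call a quadruple \emph{split} if $L$ gives it two labels of each kind.

Condition on $\mathcal S$, on $L$ outside the quadruples, and on the label totals of $L$ in each quadruple. By \eqref{eq:uniform}, the arrangements in the quadruples are independent and uniform. A split quadruple contributes $0$ to $R$ with probability $1/3$ and $2$ otherwise. It therefore contributes $8/9$ to the conditional variance.

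The four arcs of a quadruple are parallel. Two of them lie on the same simple cycle only if they form a cycle of length two, and then $L$ gives them different labels. By Lemma \ref{lem:switch}, the quadruple is split with probability $3/8$, $1/2$ or $1$, according as it contains zero, one or two such cycles. Hence
\[
\Var_Z(R)\ge\frac89\cdot\frac38\cdot\frac12\Big(\E_ZW-\binom K2\Big).
\]
If all $2N$ labels were independent with laws $u_i$, then $W$ would be a sum of independent indicators with mean $2\Omega$. By \eqref{eq:post}, the true law of $(L,L')$ has density at most $e^{2\Lambda}$ with respect to this one. Thus
\[
e^{-\E_ZW}\le\E_Ze^{-W}\le e^{2\Lambda-2(1-1/e)\Omega}\le e^{2\Lambda-\Omega},
\]
and the result follows.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}
Let $I_s=[s,s+1)$ for $s\in[K]$, with indices read modulo $K$. On the line, the minimum matching joins the first and second order statistics, the third and fourth, and so on.

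\smallskip\noindent(a) Let $n$ be odd, and cut $I_s$ into $2n$ equal subintervals. Let $I_s'$ be the union of the even-numbered ones. Take $F_s$ uniform on $I_s\cup I_{s+1}'$, and $N_s=2n$. With positive probability, each subinterval contains exactly one observation.

On this event, each point of $I_s'$ has label $s$ or $s-1$, and is matched to a point whose label must be $s$. The totals force the number $Q$ of points in $I_s'$ with label $s-1$ to be the same for all $s$. Hence
\[
R=KQ,\qquad\P_Z(Q=j)\propto\binom nj^K,\qquad0\le j\le n .
\]
Let $v^2=\Var_Z(Q)$, so that $\sigma=Kv$. The mean of $Q$ is a half-integer, so $v\ge1/2$. As $n\to\infty$, the ratios of consecutive probabilities within any fixed distance of the mode tend to $1$, so $v\to\infty$.

By Chebyshev's inequality, a set of at most $4v+1\le6v$ integers carries mass at least $3/4$. Thus $Q$ has an atom of mass at least $1/(8v)$. The Kolmogorov distance to any continuous law is at least half of this, which is $K/(16\sigma)$.

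\smallskip\noindent(b) Let $F_s$ have density $\frac13\bm1_{I_s}+\frac23\bm1_{I_{s+1}}$. At most $K-1$ edges join different intervals, and every other edge contributes $8/81$ to $\Omega$. This proves the first assertion.

Let $Y_s$ be the number of observations of sample $s$ in $I_s$. These variables are independent and $\mathrm{Bin}(K,1/3)$. The interval $I_s$ contains $n_s=Y_s+K-Y_{s-1}$ points. The conditional law of $Y$ given $Z$ is its conditional law given $(n_s)$, and these totals determine $Y$ up to a multiple of $\bm1=(1,\ldots,1)$.

Call $Z$ \emph{good} if some compatible value of $Y$ has all coordinates within $K^{2/3}$ of $K/3$. By Hoeffding's inequality, $Z$ is good with probability tending to one. It suffices to show that every sequence of good samples with $K\to\infty$ has a subsequence along which $\delta(Z)$ has a positive limit.

Write $Y=y+Q\bm1$ for a compatible vector $y$. Then
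\[
\P_Z(Q=j)\propto g(j)=\prod_s\binom K{y_s+j}2^{-(y_s+j)} .
\]
Each factor is log-concave, with a mode where $y_s+j=K/3+O(1)$. We can therefore choose $y$ so that $g$ has a mode at $0$ and $y_s=K/3+O(K^{2/3})$ uniformly in $s$. Also $n_s=K+O(K^{2/3})$. For each fixed $j$,
\[
\log\frac{g(j+1)g(j-1)}{g(j)^2}=-(1+o(1))\sum_s\Big(\frac1{y_s}+\frac1{K-y_s}\Big)\to-\frac92 .
\]
Since $0$ is a mode, $\log(g(1)/g(0))$ stays bounded, and log-concavity gives tightness. Along a subsequence, $Q$ thus converges in law to an integer variable $Q_\infty$ with mass function proportional to $e^{aj-9j^2/4}$, for some real $a$.

Now condition also on $Q=j$, for a fixed $j$. The labels in different intervals are independent, and within each interval they are uniformly arranged. There are $m_s=n_s/2+O(1)$ edges inside $I_s$. Put $x=y_s+j$. The probabilities that one given edge, and that two given edges, inside $I_s$ are cross edges equal
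\[
q_1=\frac{2x(n_s-x)}{n_s(n_s-1)},\qquad q_2=\frac{4x(x-1)(n_s-x)(n_s-x-1)}{n_s(n_s-1)(n_s-2)(n_s-3)} .
\]
Uniformly in $s$, the mean $m_sq_1$ exceeds its value at $j=0$ by $j/3+o(1)$. Since $q_1\to4/9$ and $K(q_2-q_1^2)\to-8/81$, the variance of the count inside $I_s$ is
\[
m_sq_1(1-q_1)+m_s(m_s-1)(q_2-q_1^2)=(8/81+o(1))K .
\]
By \eqref{eq:cum}, applied with two identical distributions, its fourth central moment is $O(K^2)$. Lyapunov's theorem therefore applies to the sum over $s$. The edges between intervals contribute a variable with variance $O(K)$, since each depends on two adjacent intervals only. Its mean differs from the mean at $j=0$ by $O(1)$.

It follows that, given $Z$ and along the subsequence,
\[
\frac{R-\E_Z(R\mid Q=0)}K\xrightarrow{D}\frac{Q_\infty}3+G,
\]
where $G\sim\mathcal N(0,8/81)$ is independent of $Q_\infty$. If this limit were normal, the characteristic function of $Q_\infty$ would have modulus $e^{-vt^2}$ for some real $v$. Periodicity would force $v=0$, which is impossible because $Q_\infty$ is not constant. The limit is continuous, so convergence holds in Kolmogorov distance. A continuous law that is not normal is at positive Kolmogorov distance from the normal family. Hence $\delta(Z)$ has a positive limit along the subsequence.\qed

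\section{Proofs from Section \ref{sec:explicit}}\label{app:B}

\subsection{Proof of Theorem \ref{thm:explicit}}
In this proof $C$ denotes an absolute constant. Let $i^*$ be the partner of $i$, and put $\varepsilon_i=\be_{L_i}-u_i$. Then $T_w-\mu_w=U+V+B$, where
\[
U=\sum_{\{i,j\}\in\sG}\varepsilon_i^\top w\varepsilon_j,\qquad V=\sum_i\varepsilon_i^\top wu_i,\qquad B=\sum_i\varepsilon_i^\top w(u_{i^*}-u_i).
\]
The term $V$ does not involve the matching. In the original order of the data, it is a sum of $N$ independent variables bounded by $2$. It has mean zero and variance $N(\gamma^2-\tau^2)$. Hence
\begin{equation}\label{eq:V}
\E e^{\ii tV/\sqrt N}=e^{-(\gamma^2-\tau^2)t^2/2}+o(1),\qquad\E\Var_Z(V)\le4N .
\end{equation}
We will prove that
\begin{equation}\label{eq:three}
\begin{gathered}
\E_ZB^2=o_P(N),\qquad\E_ZU=o_P(\sqrt N),\\
\Var_Z(U+V)=\Var_Z(V)+N\tau^2+o_P(N).
\end{gathered}
\end{equation}

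These estimates imply the limit in the theorem. Indeed, let $G$ be $V$ or $U+V$. Then $G$ is a pair statistic with $b\le8$ and conditional variance $O_P(N)$. Since $\ell=o(\sqrt N)$, \eqref{eq:cum} gives
\[
\E_Ze^{\ii tG/\sqrt N}=\exp\Big(\frac{\ii t\,\E_ZG}{\sqrt N}-\frac{t^2\Var_Z(G)}{2N}+o_P(1)\Big).
\]
Consequently
\[
\E_Ze^{\ii t(U+V+B)/\sqrt N}=e^{-\tau^2t^2/2}\,\E_Ze^{\ii tV/\sqrt N}+o_P(1).
\]
All terms are bounded, so we can take expectations and use \eqref{eq:V}. We now prove \eqref{eq:three}.

\smallskip\noindent\emph{Step 1: symmetrization.}
Given $(Z,L)$, draw independent labels $\tilde L_i\sim u_i$. Put $\xi_i=\operatorname{sign}(\tilde L_i-L_i)\in\{-1,0,1\}$. For $s<t$, the indices with $\{L_i,\tilde L_i\}=\{s,t\}$ form a \emph{block}. Let $n_{st}$ be its size and $D_{st}$ the sum of its signs. At most $M$ blocks are non-empty.

Let $\cF$ be generated by $Z$, the unordered pairs $\{L_i,\tilde L_i\}$ and the sums $D_{st}$. It determines the totals of $L$ and the weight $\prod_iu_i(L_i)u_i(\tilde L_i)$. So, given $\cF$, the blocks are independent, and the signs in each block are uniformly arranged subject to their sum.

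For $i$ in the block $\{s,t\}$, write $n_i=n_{st}$, $\theta_i=D_{st}/n_{st}$ and $r_i=|\theta_i|+1/n_i$. For distinct $i,j$ that lie in blocks,
\begin{equation}\label{eq:pair}
\E(\xi_i\xi_j\mid\cF)=\begin{cases}\theta_i\theta_j&\text{if the blocks differ},\\ \theta_i^2-(1-\theta_i^2)/(n_i-1)&\text{otherwise}.\end{cases}
\end{equation}
Put $\chi=\sum_i(\theta_i^2+1/n_i)=\sum_{n_{st}>0}(D_{st}^2/n_{st}+1)$, where the first sum is over indices in blocks. We claim that
\begin{equation}\label{eq:chi}
(\E\chi^2)^{1/2}\le17M,\qquad\E\sum_ir_i=o(N).
\end{equation}
To see this, let $X$ and $Y$ count the indices with $(L_i,\tilde L_i)=(s,t)$ and $(t,s)$, respectively. Unconditionally, both are binomial with the same mean $m=N\int\pi_s\pi_t\,\mathrm d\phi$. For a non-empty block,
\[
\frac{D_{st}^2}{n_{st}}=\frac{(X-Y)^2}{X+Y}\le4(\sqrt X-\sqrt m)^2+4(\sqrt Y-\sqrt m)^2 .
\]
Also $(\sqrt X-\sqrt m)^4\le\min\{(X-m)^2,(X-m)^4/m^2\}$, whose expectation is at most $\min\{m,3+1/m\}\le4$. The same holds for $Y$, and Minkowski's inequality gives the first claim. The second follows from $\sum_ir_i\le\sqrt{N\chi}+\chi$.

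\smallskip\noindent\emph{Step 2: the term $B$ and the mean of $U$.}
Define $\hat B$ and $\hat U$ by replacing each $\varepsilon_i$ in $B$ and $U$ with $\be_{L_i}-\be_{\tilde L_i}$. Their conditional means given $(Z,L)$ are $B$ and $U$. We can write
\[
\hat B=\sum_id_i\xi_i,\qquad\hat U=\sum_{e=\{i,j\}\in\sG}c_e\xi_i\xi_j,
\]
with $\cF$-measurable coefficients satisfying $\sum_id_i^2\le8\Delta$ and $|c_e|\le4$. Set $c_e=0$ if $\xi_i\xi_j=0$.

By \eqref{eq:pair}, the covariance matrix of $\xi$ given $\cF$ has operator norm at most $2$. The conditional mean of $\xi$ has squared norm at most $\chi$. Hence
\[
\E_ZB^2\le\E_Z\hat B^2\le8\Delta(2+\E_Z\chi)=o_P(N).
\]
Also, \eqref{eq:pair} is at most $\theta_i^2+\theta_j^2+1/n_i+1/n_j$ in absolute value. The edges of $\sG$ are disjoint, so
\begin{equation}\label{eq:meanU}
|\E(\hat U\mid\cF)|\le4\chi .
\end{equation}
Therefore $\E|\E_ZU|\le68M=o(\sqrt N)$.

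\smallskip\noindent\emph{Step 3: the variance.}
The next lemma is proved in Appendix \ref{app:C}.

\begin{lem}\label{lem:cov}
Given $\cF$, let $h_f$ be a function of the two signs of the edge $f\in\sG$, with $|h_f|\le1$. If both ends of $e=\{i,j\}\in\sG$ lie in blocks, then
\[
\Big|\Cov\Big(\xi_i\xi_j,\sum_fh_f\,\Big|\,\cF\Big)-\hat h_e\Big|\le C(r_i+r_j),\qquad\hat h_e=\frac14\sum_{x,y=\pm1}xy\,h_e(x,y).
\]
\end{lem}

Let $H$ be $U$ or $U+2V$. Then $H=\sum_eh_e$ with $|h_e|\le12$. Each $h_e$ equals $w(L_i,L_j)$ plus functions of one label, so $\hat h_e=c_e/4$. Since $H$ is a function of $(Z,L)$,
\[
\Cov_Z(U,H)=\Cov_Z(\hat U,H)=\E_Z\Cov(\hat U,H\mid\cF)+\Cov_Z\big(\E(\hat U\mid\cF),H\big).
\]
Apply Lemma \ref{lem:cov} to the first term, and \eqref{eq:meanU} with the Cauchy--Schwarz inequality to the second. By \eqref{eq:chi},
\begin{equation}\label{eq:covUH}
\E\Big|\Cov_Z(U,H)-\frac14\E_Z\sum_ec_e^2\Big|\le o(N)+CM\big(\E\Var_Z(H)\big)^{1/2}.
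\end{equation}
Taking $H=U$ shows that $x=\E\Var_Z(U)$ satisfies $x\le CN+CM\sqrt x$, so $x=O(N)$. By \eqref{eq:V}, the right side of \eqref{eq:covUH} is then $o(N)$ for $H=U+2V$. For this choice, $\Cov_Z(U,H)=\Var_Z(U+V)-\Var_Z(V)$.

It remains to evaluate $\E_Z\sum_ec_e^2$. If the labels $L_i$ were also independent with laws $u_i$, the variables $c_e^2\in[0,16]$ would be independent with means $4q(u_i,u_j)$. The true law has density at most $e^\Lambda$ with respect to this one. Jensen's inequality and Hoeffding's lemma give, for every real $a$,
\[
a\Big(\E_Z\sum_ec_e^2-4\sum_{\{i,j\}\in\sG}q(u_i,u_j)\Big)\le\Lambda+16Na^2 .
\]
By \eqref{eq:Lambda}, the difference in parentheses is at most $8\sqrt{N\Lambda}=o_P(N)$ in absolute value. Finally, $q$ is symmetric and $|q(u,v)-q(u,u)|\le C\|u-v\|_1$. Therefore
\[
\sum_{\{i,j\}\in\sG}q(u_i,u_j)=\frac12\sum_iq(u_i,u_i)+O(\sqrt{N\Delta})=N\tau^2+o_P(N),
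\]
where the last step is Chebyshev's inequality for independent bounded variables. This proves \eqref{eq:three}.

\smallskip\noindent\emph{Sharpness.}
Take $K=2M$ and $N_s=M$, so that $N=2M^2$. Let $F_{2j-1}=F_{2j}$ be uniform on $[j,j+1)$, and use the minimum matching. Each interval contains $2M$ points, so no edge leaves an interval and $\Delta=0$. For $T_w=R$ we have $\mu_w=N/4$. The statistic $R$ is a sum of $M$ independent null cross-counts, each with mean $M^2/(2M-1)$ and variance $O(M)$. Hence $(R-\mu_w)/\sqrt N$ is bounded in $L^2$, and its mean tends to $1/(4\sqrt2)$. No subsequence has a centered normal limit.\qed

\subsection{Proof of Corollary \ref{cor:metric}}
We first show that $\Delta=o_P(N)$. As $N\to\infty$, suitable versions of $\pi$ converge uniformly to the function $\pi^\infty$ defined by the limiting proportions. Fix $\epsilon>0$. Choose a bounded Lipschitz map $g$ with $\int\|\pi^\infty-g\|_1\,\mathrm dF_s<\epsilon$ for all $s$. Choose $\eta>0$ so that $\|g(x)-g(y)\|_1\le\epsilon$ whenever $x$ and $y$ are within distance $\eta$.

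By separability, finitely many disjoint Borel cells of diameter at most $\eta$ cover all but $\epsilon$ of the mass of every $F_s$. Two cells are joined by at most one matched edge longer than $\eta$, since two such edges could be replaced by a shorter pair inside the cells. The expected number of edges longer than $\eta$ is therefore at most $\epsilon N+O(1)$. On the other edges, compare $\pi$ with $g$. This gives
\[
\E\Delta\le2\,\E\sum_{\{i,j\}\in\sG}\|u_i-u_j\|_1\le C\epsilon N+o(N).
\]
Hence \eqref{eq:cond} holds, and the Cram\'er--Wold device gives \eqref{eq:old}.

To identify the covariance, use the limiting proportions. Let $X\sim\phi$, and let $S,S'$ be conditionally independent with law $\pi(X)$. Put $\bm c=(\bm1\{\{S,S'\}=\{s,t\}\})_{s<t}$, and let $\bar\be_S$ be $\be_S$ without its last coordinate. The matrix in \cite{ambz} is $Q_{11}-Q_{12}Q_{22}^{-1}Q_{12}^\top$, where
\[
Q_{11}=\tfrac12\E\Cov(\bm c\mid X),\quad Q_{12}=\tfrac12\E\Cov(\bm c,\bar\be_S+\bar\be_{S'}\mid X),\quad Q_{22}=\Cov(\bar\be_S).
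\]
Let $v=(\be_S-\pi(X))^\top w\pi(X)$. Expanding $w(S,S')$ into its constant, linear and bilinear parts given $X$ yields
\[
\vec w^\top Q_{11}\vec w=\tau^2+\Var(v),\qquad \vec w^\top Q_{12}=\Cov(v,\bar\be_S).
\]
Every function of $S$ is affine in $\bar\be_S$, so the subtracted quadratic form is $\Var(\E(v\mid S))$. The difference is $\tau^2+\E\Var(v\mid S)$, which is \eqref{eq:gamma}. This proves (a).

For (b), \eqref{eq:three} gives $\Var_Z(T_w)=\Var_Z(V)+N\tau^2+o_P(N)$ for each $w$. The terms are quadratic forms in $\vec w$ on a space of fixed dimension, so by polarization the error is uniform over unit vectors $\vec w$. As noted in Step 3, $4q(u,u)$ is the second moment of $(\be_{S_1}-\be_{S_2})^\top w(\be_{S_3}-\be_{S_4})$ for four independent labels with law $u$. Restrict to the event $\{S_1,S_2\}=\{S_3,S_4\}=\{s,t\}$. Since $w$ has zero diagonal, this gives
\[
\tau^2\ge2\,w(s,t)^2\int\pi_s^2\pi_t^2\,\mathrm d\phi\qquad\text{for all }s<t .
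\]
By assumption each integral has a positive limit, which proves (b).\qed

\section{Proofs of Technical Lemmas}\label{app:C}

\subsection{Proof of Lemma \ref{lem:switch}}
Fix $\mathcal S$. At each vertex, arrange the outgoing arcs in a stack, in uniformly random order and independently between vertices. In a balanced orientation every out-degree is half the degree, so the number of arrangements does not depend on the orientation. By \eqref{eq:uniform}, the resulting \emph{configuration}, consisting of the orientation and the stacks, is uniform.

A \emph{heap} is a partition of the edges into directed simple cycles, together with an order at each vertex on the cycles through it. We require these orders to be induced by some linear order of all the cycles. A heap determines a configuration, by stacking the outgoing arcs in the order of their cycles. This map is a bijection \cite{cf,viennot}, and we include the proof.

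Given a configuration with at least one arc, follow the top arcs from a non-empty stack. By balance, every vertex reached has a non-empty stack, so the walk closes a simple cycle. Remove this cycle and repeat. The order of removal defines a heap that maps to the configuration.

For injectivity, suppose that two heaps give the same configuration, and fix a linear order for each. The first cycle $C$ of the first heap consists of top arcs. Let $C'$ be the first cycle of the second heap that shares a vertex with $C$. At any shared vertex, $C'$ comes first in the second heap, so it leaves along the top arc, as $C$ does. The next vertex is then also shared. Hence $C'=C$, and this cycle is first at each of its vertices in both heaps. Remove it and use induction.

The random heap is therefore uniform. Reversing any set of its cycles, while keeping the order of the cycles at each vertex, gives another heap with the same partition of the edges. Each cycle has exactly two directions. Given the partition, all choices of directions are thus equally likely.\qed

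\subsection{Proof of Lemma \ref{lem:ising}}
We use induction on $n$, the case $n=0$ being trivial. Fix $a$. Let $\Xi'$ be the sum for the system without the spin $a$, and put $g'=(g_c)_{c\ne a}$ and $J_a=(J_{ac})_{c\ne a}$. Then
\[
\Xi(g)=e^{g_a}\Xi'(g'+J_a)+e^{-g_a}\Xi'(g'-J_a).
\]
For $x\in[-1,1]$, the vector $g'+xJ_a$ satisfies the hypothesis for the smaller system. So the two terms are non-zero, and their ratio is $e^{2\theta}$, where
\[
\theta=g_a+\frac12\int_{-1}^1J_a^\top\nabla\log\Xi'(g'+xJ_a)\,\mathrm dx .
\]
By the induction hypothesis,
\[
|\theta|\le|g_a|+\sum_c|J_{ac}|\le\frac13,\qquad\sum_{c\ne a}|\partial_c\theta|\le2\sum_c|J_{ac}|\le\frac23 .
\]
It follows that $\Xi(g)\ne0$, and that $\partial_a\log\Xi=\tanh\theta$ in a neighborhood of $g$. Now $|\tanh\theta|\le\tan(1/3)<0.35$, so $|\sech^2\theta-1|\le1/8$. Since $\partial_c\partial_a\log\Xi=\sech^2\theta\cdot\partial_c\theta$ and $\partial_a\theta=1$, the last sum in the lemma is at most $\frac18+\frac98\cdot\frac23<1$.\qed

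\subsection{Proof of Lemma \ref{lem:cov}}
All expectations are conditional on $\cF$. The pair $(\xi_i,\xi_j)$ takes the value $(x,y)$ with probability $\frac14(1+x\theta_i+y\theta_j+xy\,\E\xi_i\xi_j)$. By \eqref{eq:pair}, its law is within $C(r_i+r_j)$ of the uniform law in total variation. Under the uniform law, $\Cov(\xi_i\xi_j,h_e)=\hat h_e$. This accounts for the term $f=e$.

For $f\ne e$, reveal the signs of $f$. This removes at most two indices from each block, and the remaining signs are still uniformly arranged. Let $\iota_i$ indicate that $f$ meets the block of $i$. The new size and mean of that block satisfy
\[
n_i'\ge n_i/3,\qquad|\theta_i'-\theta_i|\le4\iota_i/n_i'\le12\,\iota_i/n_i .
\]
If $i$ and $j$ share a block, then $n_i'\ge2$ and $|1/(n_i'-1)-1/(n_i-1)|\le C\iota_i/n_i^2$. In both cases of \eqref{eq:pair}, revealing the signs of $f$ therefore changes the mean of $\xi_i\xi_j$ by at most
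\[
C(r_i+r_j)\Big(\frac{\iota_i}{n_i}+\frac{\iota_j}{n_j}\Big).
\]
This also bounds $|\Cov(\xi_i\xi_j,h_f)|$. At most $n_i$ edges meet the block of $i$, and at most $n_j$ meet the block of $j$. Summing over $f$ completes the proof.\qed

\begin{thebibliography}{99}
\bibitem{ambz} D. Agarwal, S. Mukherjee, B. B. Bhattacharya and N. R. Zhang, Distribution-free multisample test based on optimal matching with applications to single cell genomics, arXiv:1906.04776, 2019.
\bibitem{aasv} Y. Alimohammadi, N. Anari, K. Shiragur and T.-D. Vuong, Fractionally log-concave and sector-stable polynomials: counting planar matchings and more, arXiv:2102.02708, 2021.
\bibitem{acp} E. Arias-Castro and B. Pelletier, On the consistency of the crossmatch test, \emph{J. Statist. Plann. Inference} 171 (2016), 184--190.
\bibitem{athreya} S. Athreya, B. B. Bhattacharya, Y. Dahiya, K. Das, S. Ghoshal, S. Maniyar and E. S. Roy, Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests, arXiv:2610.29215, 2026.
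\bibitem{barvinok} A. Barvinok, \emph{Combinatorics and Complexity of Partition Functions}, Springer, 2016.
\bibitem{bbb} B. B. Bhattacharya, Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs, \emph{Ann. Statist.} 48 (2020), 2879--2903.
\bibitem{br} R. N. Bhattacharya and R. Ranga Rao, \emph{Normal Approximation and Asymptotic Expansions}, Wiley, 1976.
\bibitem{cf} P. Cartier and D. Foata, \emph{Probl\`emes combinatoires de commutation et r\'earrangements}, Lecture Notes in Math.\ 85, Springer, 1969.
\bibitem{djs} H. D\"oring, S. Jansen and K. Schubert, The method of cumulants for the normal approximation, arXiv:2102.01459, 2021.
\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed., Wiley, 1971.
\bibitem{fr} J. H. Friedman and L. C. Rafsky, Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests, \emph{Ann. Statist.} 7 (1979), 697--717.
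\bibitem{holst} L. Holst, Some conditional limit theorems in exponential families, \emph{Ann. Probab.} 9 (1981), 818--830.
\bibitem{hs} Z. Huang and B. Sen, A kernel measure of dissimilarity between $M$ distributions, arXiv:2210.00634, 2022.
\bibitem{kanekar} R. R. Kanekar, Power properties of the two-sample test based on the nearest neighbors graph, arXiv:2504.10719, 2025.
\bibitem{ms} M. Michelen and J. Sahasrabudhe, Central limit theorems and the geometry of polynomials, arXiv:1908.09020, 2019.
\bibitem{petrie} A. Petrie, Graph-theoretic multisample tests of equality in distribution for high dimensional data, \emph{Comput. Statist. Data Anal.} 96 (2016), 145--158.
\bibitem{rogo} W. Rogosinski, \"Uber positive harmonische Entwicklungen und typisch-reelle Potenzreihen, \emph{Math. Z.} 35 (1932), 93--121.
\bibitem{rosen} P. R. Rosenbaum, An exact distribution-free test comparing two multivariate distributions based on adjacency, \emph{J. R. Stat. Soc. Ser. B} 67 (2005), 515--530.
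\bibitem{viennot} G. X. Viennot, Heaps of pieces, I: basic definitions and combinatorial lemmas, in \emph{Combinatoire \'enum\'erative}, Lecture Notes in Math.\ 1234, Springer, 1986, 321--350.
\bibitem{wilson} D. B. Wilson, Generating random spanning trees more quickly than the cover time, \emph{Proc.\ 28th ACM Symposium on Theory of Computing}, 1996, 296--303.
\end{thebibliography}
\end{document}
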